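# Expert Heterogeneity Has a Direction: Width-Uniform Minimax Rates for Contaminated Mixtures of Multinomial Logistic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contaminated mixture of experts combines a frozen classifier with trainable adapters through a softmax gate. Recent work on fixed parametric adapters recommends giving the adapter a different activation function from the frozen expert. We study when this helps if the adapter is a two-layer network with bounded weights and unrestricted width, on a cube of fixed dimension. The answer depends on the order of the two activations. With a nonconstant two-layer tanh frozen expert and a GELU adapter, the minimax rate for the gate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. If the activations are exchanged and the bound on the adapter's inner weights is large enough, the minimax risk is at least a negative power of $\log\log n$. For a frozen ReLU network of any depth with kinks in at least two hyperplanes, the rate is $n^{-1/2}(\log n)^{3/2}$ with a tanh adapter and $n^{-1/2}(\log n/\log\log n)^{3/2}$ with a GELU adapter, both up to constants. Finally, we allow arbitrarily many tanh or GELU adapters, with no separation condition. For frozen experts that are analytic on polyhedral pieces, the total gate weight is then estimable at rate $n^{-1/2+o(1)}$ if and only if the frozen expert has a kink.

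## 1 Introduction

A mixture of experts (MoE) averages several predictors with input-dependent weights [6]. In a contaminated MoE, one predictor is a frozen pre-trained model and the others are adapters fitted to a new task. The basic statistical problem is to separate the two contributions: how much weight does the gate give to the adapters, and what have they learned?

Yan, Le, Pham, Nguyen and Ho [1] studied this problem for classification. They report that an adapter from a different function family than the frozen expert restores the rate $\widetilde O(n^{-1/2})$, and they suggest pairing a linear frozen expert with a tanh or GELU adapter. They leave several adapters and more general gates as open directions.

Their constants depend on a fixed finite-dimensional adapter family. Wide networks with any of the usual activations approximate the same functions, so it is unclear whether a change of activation still helps when the width is large.

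**Contributions.** We derive minimax rates that are uniform in the width of two-layer adapters with bounded weights. The input dimension, the number of classes and the frozen expert are fixed. Two regimes appear.

*1. Favourable heterogeneity.* Nearly parametric rates hold at every width when the frozen expert has a kind of singularity that the adapter lacks.

- For one adapter with an entire activation such as GELU, the complex poles of a frozen tanh network suffice (Theorem 1).
- A real kink in the frozen expert suffices for any number of tanh-like or GELU-like adapters (Theorem 2). The upper bound also covers GELU-network gates.
- For one such adapter, and kinks of lowest order in two hyperplanes, we find the rate up to constants (Theorem 3).

*2. Unfavourable heterogeneity.* Against an analytic frozen expert, a tanh-like adapter loses at least a power of $n$, and a ReLU adapter admits no uniformly consistent estimator (Theorem 4). For the linear–tanh pairing suggested in [1], with a large enough inner weight bound, the risk is at least of order $(\log\log n)^{-d-1}$. With two classes it is at least of order $n^{-1/(4m+2)}$ at width $m$.

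**Table 1.** Minimax risk for the gate with one adapter of unrestricted width and a two-layer frozen network. The ReLU network has kinks in two hyperplanes, and the tanh network is nonconstant. The three nearly parametric entries hold for all positive weight bounds. The others hold for sufficiently large weight bounds.

| Frozen expert | ReLU adapter | tanh adapter | GELU adapter |
|---|---|---|---|
| ReLU | $\asymp1$ | $\asymp n^{-1/2}(\log n)^{3/2}$ | $\asymp n^{-1/2}\big(\frac{\log n}{\log\log n}\big)^{3/2}$ |
| tanh | $\asymp1$ | $\asymp1$ | $n^{-1/2}e^{\Theta(\log n/\log\log n)}$ |
| GELU or linear | $\asymp1$ | $\gtrsim(\log\log n)^{-d-1}$ | $\asymp1$ |

**Notation.** Let $\mathcal X=[-1,1]^d$ and $\tilde x=(x,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathcal X,dx)$. The distance in this norm from $F$ to the polynomials of total degree at most $N$ is $E_N(F)$. Polynomials are vector-valued when $F$ is. Put $t_+^a=t^a\mathbf 1_{t>0}$, $u=(1/K,\dots,1/K)$ and
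$$\Lambda(t)=\frac{\log t\,\log\log\log t}{\log\log t}.$$
Positive constants $c,C$, and those hidden in $\lesssim,\asymp,O,\Theta$, may depend on $d$, $K$, the activation, the frozen expert and the bounds in Section 2.1. They never depend on $n$, the width or the number of adapters. Statements involving $n$ hold for all large $n$.

## 2 Preliminaries

### 2.1 Problem Setup

For $h\in\mathbb R^{K-1}$ with $K\ge2$, let $S(h)=\mathrm{Softmax}(h_1,\dots,h_{K-1},0)$. We observe $n$ i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\{1,\dots,K\}$. The vector of conditional class probabilities is
$$p_G(x)=\frac{f_0(x)+\sum_{i=1}^k e^{\beta_i\cdot x+\tau_i}S(h_i(x))}{1+\sum_{i=1}^k e^{\beta_i\cdot x+\tau_i}}=(1-g(x))f_0(x)+g(x)f(x).\tag{1}$$
Here $g$ is the total gate weight of the adapters and $f$ is their weighted average. For $k=1$ this is the model of [1].

**Assumptions.** Fix $R,W,B>0$.

*(i) Covariates and frozen expert.* The density of $X$ on $\mathcal X$ lies between two positive constants. Our estimators do not use it. The frozen expert $f_0=S(h_0)$ is known, and $h_0$ is bounded.

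*(ii) Adapters.* For a Lipschitz activation $\varphi$, each coordinate of each $h_i$ belongs to the class $\mathcal N_\varphi$ of functions
$$\alpha_0+\sum_{j=1}^m\alpha_j\big[\varphi(w_j\cdot x+b_j)-\varphi(b_j)\big],\qquad \sum_{j=0}^m|\alpha_j|\le R,\quad \|w_j\|_1\le W,\quad b_j\in\mathbb R.\tag{2}$$
The width $m$ is arbitrary. We call $\sum_j|\alpha_j|$ the *cost* of the network.

*(iii) Gate.* We have $\|\beta_i\|_1\le B$ and $e^{-B}\le\sum_i e^{\tau_i}\le e^B$.

Identify $G$ with $(g,f)$. Let $\Xi_1$ be the set of models with $k=1$, and $\Xi_\infty$ the set with $k$ arbitrary. The minimax risk is
$$\mathcal R_n(\Xi)=\inf_{\hat g}\sup_{G\in\Xi}\mathbb E_G\|\hat g-g\|.$$
We replace $\mathcal N_\varphi,\Xi_1,\Xi_\infty$ by their uniform closures, which are compact by the Arzelà–Ascoli theorem. This leaves $\mathcal R_n$ unchanged, since the risk of a $[0,1]$-valued estimator is continuous in $G$.

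On $\Xi_1$ we write $G=(\theta,h)$ with $\theta=(\beta,\tau)$. There $\|g-g'\|\asymp|\theta-\theta'|$, so $\mathcal R_n(\Xi_1)$ is also the minimax rate for the gating parameters.

**Maximum likelihood estimation (MLE).** The MLE $\hat G_n=(\hat g_n,\hat f_n)$ maximizes $\sum_i\log p_G(X_i)_{Y_i}$ over the model class in question.

**Related work.** Contaminated MoE models with parametric adapters were analysed for regression in [2, 3, 4] and for classification in [1], which is the closest work. Multinomial logistic MoE models without a frozen expert are treated in [5]. Heterogeneity has been studied empirically in [7] and through expressive power in [8], and [9] gives prediction bounds for general MoE models.

The idea that a rough regressor can be separated from a smoother nuisance function is known from spatial confounding [10, 11]. In that setting, [12] gives minimax rates governed by a roughness gap. Identification through a kink underlies regression kink designs [13]. We also use three established techniques: partialling out in partially linear models [14], Mhaskar's realization of polynomials by smooth networks [15], and Fourier and ridgelet representations of networks [16, 17].

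**Main challenges.** Three features distinguish this problem from the parametric one.

*1. No linear independence at unrestricted width.* The derivatives of the adapter with respect to its weights span a dense subspace of $L^2$. We replace linear independence by quantitative lower bounds on polynomial approximation.

*2. One label per input.* At a single input, a mixture of categorical laws is just another categorical law. The gate must be identified from the dependence on $x$.

*3. An infinite-dimensional gate.* With arbitrarily many adapters, $g$ must be recovered on the whole cube from information near a kink.

### 2.2 Fundamental Statistical Properties

We classify smooth activations by the size of their derivatives.

**Definition 1 (Activation types).** Let $A_j=\sup_{b\in\mathbb R}|\varphi^{(j)}(b)|/j!$ for $j\ge1$. The activation $\varphi$ is of *strip type* if $c^j\le A_j\le C^j$. It is of *entire type* if it is not affine and $A_j\le C^jj^{-cj}$. In either case we call it *regular*. We set $N_n=\log n$ for strip type and $N_n=\log n/\log\log n$ for entire type.

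The functions tanh, sigmoid, softplus and SiLU are of strip type, and GELU is of entire type (Appendix B.3).

**Proposition 1 (Density estimation rate).** *Let $\varphi$ be regular and let $\Xi$ be $\Xi_1$ or $\Xi_\infty$. For every $G\in\Xi$, with probability at least $1-1/n$,*
$$\|p_{\hat G_n}-p_G\|\le Cn^{-1/2}(\log n)^{(d+1)/2}.$$

**Proposition 2 (Two reductions).** *Let $G,G'\in\Xi\subseteq\Xi_\infty$.*

*(i) Pointwise, $|f-f'|\lesssim|p_G-p_{G'}|+|g-g'|$.*

*(ii) If $\|p_G-p_{G'}\|\lesssim n^{-1/2}$, then $\mathcal R_n(\Xi)\gtrsim\|g-g'\|$.*

Both are proved in Appendix B.1. With regular adapters, prediction is therefore nearly parametric for every frozen expert. The pairing of activations matters for separating that prediction into its two components.

## 3 Convergence Analysis of Gate Estimation

The source of difficulty is an exact identity. Put
$$g_\varepsilon=\frac1{2(1-\varepsilon)},\qquad f_\varepsilon=(1-\varepsilon)u+\varepsilon f_0 .$$
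For every adapter $f'$,
$$\big[(1-g_\varepsilon)f_0+g_\varepsilon f'\big]-\big[\tfrac12f_0+\tfrac12u\big]=g_\varepsilon(f'-f_\varepsilon).\tag{3}$$
To hide a change of order $\varepsilon$ in the gate, the adapter only has to reproduce an $\varepsilon$-fraction of the frozen expert. It may be able to do so even when $f_0$ is far from every adapter. The following definition describes frozen experts that resist such imitation.

**Definition 2 (Frozen experts).**

(a) A function is *analytic* if it extends holomorphically to a complex neighbourhood of $\mathcal X$.

(b) An analytic $f_0$ is *singular* if there are finitely many segments in $\mathcal X$, not all in one hyperplane, with the following property. Along each segment, $h_0$ extends holomorphically in the line parameter to the complement of a closed countable subset of $\mathbb C$, but not to all of $\mathbb C$.

(c) The expert $f_0$ is *piecewise analytic* if finitely many hyperplanes cut $\mathcal X$ into cells, inside each of which $f_0$ agrees with an analytic function. A common facet of two cells with different functions is a *kink*. Its *order* is the least $a\ge0$ such that the $a$-th normal derivative of their difference does not vanish identically on the facet.

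**Examples.** Every nonconstant two-layer tanh or sigmoid network is singular (Appendix B.3). A ReLU network of any depth is piecewise analytic. If it is not affine on $\mathcal X$, it has kinks, all of order $1$. A jump caused by hard linear routing is a kink of order $0$. A piecewise analytic expert without kinks agrees almost everywhere with an analytic one.

### 3.1 Favourable-heterogeneity regime

Our first result covers a frozen tanh network with a GELU adapter.

**Theorem 1.** *Let $f_0$ be singular and let $\varphi$ be of entire type. For all small $\delta>0$ and all $G,G'\in\Xi_1$ with $\|p_G-p_{G'}\|\le\delta$,*
$$\|g-g'\|+\|f-f'\|\le\delta\exp\Big\{C\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\}.\tag{4}$$
*Moreover,*
$$\mathcal R_n(\Xi_1)=n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}.$$
*The MLE satisfies the upper bound for both $g$ and $f$.*

A kink gives more, because it allows any number of adapters. These may coincide or have arbitrarily small weights.

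**Theorem 2.** *Let $f_0$ be piecewise analytic with at least one kink, and let $\varphi$ be regular. For all small $\delta>0$ and all $G,G'\in\Xi_\infty$ with $\|p_G-p_{G'}\|\le\delta$,*
$$\|g-g'\|+\|f-f'\|\le\delta\exp\{C\Lambda(1/\delta)\}.\tag{5}$$
*Moreover,*
$$\mathcal R_n(\Xi_\infty)=n^{-1/2}\exp\{\Theta(\Lambda(n))\}.$$
*The MLE satisfies the upper bound for both $g$ and $f$.*

*The upper bounds remain valid if $g$ is instead the sigmoid of a network of the form (2) with an entire-type activation.*

Since $\Lambda(n)=o(\log n)$, this rate is $n^{-1/2+o(1)}$. For a single adapter we can determine the rate up to constants.

**Theorem 3.** *Let $\varphi$ be regular and let $f_0$ be piecewise analytic. Let $a$ be the least order of its kinks, and suppose that kinks of order $a$ occur in two distinct hyperplanes. Then*
$$\mathcal R_n(\Xi_1)\asymp n^{-1/2}N_n^{\,a+1/2}.$$

The exponent does not depend on $d$ or $K$. The estimator computes the MLE on half of the sample and takes one linear least-squares step on the other half. Theorems 1–3 are proved in Appendices A.2–A.4.

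### 3.2 Unfavourable-heterogeneity regime

**Theorem 4.** *Let $f_0$ be analytic.*

*(i) If $\varphi$ is of strip type, then $\mathcal R_n(\Xi_1)\gtrsim n^{-1/2+c}$. If $\varphi$ is regular, then $\mathcal R_n(\Xi_\infty)\gtrsim n^{-1/2+c}$.*

*(ii) Suppose that $f_0$ extends to a bounded holomorphic function near the tube $\{z\in\mathbb C^d:\max_i|\mathrm{Im}\,z_i|\le r\}$. If $\varphi=\tanh$ and $W>\pi\sqrt d/(2r)$, then*
$$\mathcal R_n(\Xi_1)\gtrsim(\log\log n)^{-d-1}.$$

*(iii) If $\varphi=\mathrm{ReLU}$, then $\mathcal R_n(\Xi_1)\ge c$.*

*(iv) Let $K=2$, $h_0(x)=\eta\cdot x$, $\varphi=\tanh$ and $W\ge\|\eta\|_1/2$. Over single adapters of width at most $m$, the minimax risk is at least $c\,n^{-1/(4m+2)}$, with $c$ independent of $m$.*

The proof is in Appendix A.5. Every feedforward network with linear or regular activations satisfies the tube condition for some $r>0$. Theorem 1 and part (ii) therefore give the asymmetry between tanh and GELU stated in the abstract.

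Part (iv) shows that distinct function families do not by themselves give a parametric rate, even at fixed width. The proof of [1, Theorem 3] also uses linear independence of the adapter's parameter derivatives. That condition fails at the zero network, near which our hard instances lie.

The diagonal of Table 1 is immediate. If the coordinates of $h_0$ lie in $\mathcal N_\varphi$, the choice $f=f_0$ makes $p_G$ independent of the gate. This includes linear experts with GELU adapters, because $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$.

Theorems 2 and 4(i) together give a characterization.

**Corollary 1.** *Let $f_0$ be piecewise analytic and let $\varphi$ be regular. Then $\mathcal R_n(\Xi_\infty)\le n^{-1/2+o(1)}$ if and only if $f_0$ has a kink. For $\varphi$ of strip type, the same equivalence holds for $\Xi_1$.*

## 4 Conclusion

For wide adapters with bounded weights, the benefit of heterogeneity depends on which expert is smoother. Among the pairs in Table 1, nearly parametric estimation holds exactly when the adapter comes later than the frozen expert in the order ReLU, tanh, GELU. With arbitrarily many regular adapters, a piecewise analytic frozen expert must have a real kink.

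The results have several limits. They assume a well-specified model and do not address the computation of the MLE. They concern the functions $g$ and $f$, since individual network weights are not identifiable. The constants may be large in high dimension. Theorems 1 and 2 leave the constants in their exponents undetermined, and parts (i), (ii) and (iv) of Theorem 4 are lower bounds only.

## Appendix A. Proof of Main Results

### A.1 Common tools

A family of functions on a box is *uniformly analytic* if its members extend holomorphically, with a common bound, to one complex neighbourhood of the box. After shrinking the neighbourhood, this property is preserved by sums with bounded total weight, products, exponentials, and reciprocals of functions bounded away from zero on the box.

For regular $\varphi$, the class $\mathcal N_\varphi$ is uniformly analytic, and hence so are the functions $g$ and $f$ over $\Xi_\infty$. For entire type, the members of $\mathcal N_\varphi$ are entire and uniformly bounded on compact subsets of $\mathbb C^d$. Montel's theorem carries these properties to closures.

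We use the following classical facts [20, 21].

**(F1)** Members of a uniformly analytic family are uniformly within $Ce^{-cN}$ of polynomials of degree $N$ (Bernstein).

**(F2)** For entire-type $\mathcal N_\varphi$, and for the denominator in (1), Taylor's formula improves this error to $Ce^{-cN\log N}$.

**(F3)** On polynomials of degree at most $N$, three norms are equivalent up to factors $C^N$: the $\ell^1$ norm of the coefficients, the $L^2$ norm on a fixed box, and the supremum on a fixed complex ball. Also $\sup_{\mathcal X}|P|\le(N+1)^d\|P\|$.

**(F4)** On $[-1,1]$, Jackson's theorems give $E_N(F)\le C_aN^{-a}\omega_2(F^{(a)},1/N)$, where $\omega_2$ is the $L^2$ modulus of continuity. For $F\in C^j$ and $N\ge2j$, they give uniform error at most $(\pi/N)^j\|F^{(j)}\|_\infty$. Such bounds along axis-parallel lines pass to the cube, with total degree $dN$. Indeed, the projections $\Pi_i$ onto degree $N$ in $x_i$ satisfy $\|F-\Pi_1\cdots\Pi_dF\|\le\sum_i\|F-\Pi_iF\|$.

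The next lemma is a quantitative form of the construction in [15]. It is proved in Appendix B.2.

**Lemma 1.** *Fix $C_0,r_0,W_0>0$, and let $\mu,\zeta\in(0,1]$. Suppose that for each $1\le j\le N$ there is a real $b_j$ such that $|\phi^{(j)}(b_j)|/j!\ge\mu$ and $\phi(b_j+z)-\phi(b_j)$ is holomorphic and bounded by $C_0$ on $|z|\le r_0$. Then every polynomial $P$ of degree at most $N$ with $\|P\|\le C_0$ is uniformly within $\zeta$ of a network of the form (2) with activation $\phi$, biases among the $b_j$, inner weights of $\ell^1$ norm at most $W_0$, and cost at most $C^N/(\zeta\mu^2)$.*

For regular $\varphi$ we may take $\mu=e^{-CN}$ in the strip case and $\mu=e^{-CN\log N}$ in the entire case, for $N\ge2$. The latter holds because the Landau–Kolmogorov inequality, applied to the bounded nonconstant function $\varphi'$, gives $\|\varphi^{(j)}\|_\infty\ge c^j$.

**Lemma 2.** *For regular $\varphi$ there is $c>0$ such that, with $N=\lfloor cN_n\rfloor$,*
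$$\mathcal R_n(\Xi_1)\gtrsim\frac{n^{-1/2}}{E_N(f_0)+n^{-1/20}}.$$

*Proof.* Let $\varepsilon\le n^{-9/20}$ be the right-hand side. Put $\Psi_s=K(f_{0s}-f_{0K})$ for $s<K$. The Jacobian of $S$ satisfies $dS(0)\Psi=f_0-u$.

Project $\Psi$ onto polynomials of degree $N$ and apply Lemma 1 with $\zeta=n^{-1/20}$. For small $c$, this gives a vector $H$ of networks of cost at most $n^{1/10}$ with $\|H-\Psi\|\lesssim E_N(f_0)+n^{-1/20}$. The coordinates of $\varepsilon H$ lie in $\mathcal N_\varphi$ and are uniformly $O(n^{-7/20})$. Taylor's formula gives
$$\|S(\varepsilon H)-f_\varepsilon\|\lesssim\varepsilon\|H-\Psi\|+n^{-7/10}\lesssim n^{-1/2}.$$
Apply (3) and Proposition 2(ii) to the models $(1/2,u)$ and $(g_\varepsilon,S(\varepsilon H))$. ∎

**Linearization.** For $G=(\theta,h)\in\Xi_1$, define a linear map $L_G(x):\mathbb R^K\to\mathbb R^{K-1}$ and a function $\psi_G$ by
$$(L_Gy)_s=\frac1g\Big(\frac{y_s}{f_s}-\frac{y_K}{f_K}\Big),\qquad \psi_G=-g(1-g)L_Gf_0 .$$
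On vectors with zero sum, $gL_G$ is the inverse of $dS(h)$. Since $L_Gf=0$, it follows that
$$dS(h)\psi_G=(1-g)(f-f_0).\tag{6}$$
Taylor's formula gives, uniformly in $x$ and in $G,G'\in\Xi_1$,
$$L_G(p_{G'}-p_G)=h'-h+\big((\theta'-\theta)\cdot\tilde x\big)\psi_G+O\big(|\theta'-\theta|^2+|h'-h|^2\big).\tag{7}$$
Our measure of heterogeneity is the distance from the gate directions to the polynomials:
$$\lambda_N=\inf_{G\in\Xi_1,\ |v|=1}E_N\big((v\cdot\tilde x)\psi_G\big).$$

### A.2 Proof of Theorem 1

The lower bound follows from Lemma 2 and (F1). We prove (4).

**Step 1: a seminorm that detects the singularity.** Fix one segment from Definition 2(b), and remove all removable points from the exceptional set. What remains is closed, countable, nonempty and disjoint from the segment. It therefore has an isolated point $t_0$. Some $h_{0s}$ has a nonremovable singularity at $t_0$, so $f_{0s}/f_{0K}=e^{h_{0s}}$ has an essential singularity there.

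Delete from $\mathbb C$ the exceptional set and the zeros of $1+\sum_se^{h_{0s}}$. The resulting open set $\Omega$ has countable complement, so it is connected. It contains the segment, and $f_0$ is holomorphic on it. Choose a circle $\Gamma\subset\Omega$ around $t_0$.

If $A\not\equiv0$ is entire, then $Af_0$ is not a uniform limit of entire functions on $\Gamma$. Otherwise, by the maximum principle, $Af_0|_\Gamma$ would be the boundary value of a function holomorphic in the disc. By boundary uniqueness and the identity theorem, that function would equal $Af_0$ on the part of $\Omega$ inside $\Gamma$. Then $f_0$ would be meromorphic at $t_0$, a contradiction.

Do this for each segment, obtaining circles $\Gamma_i$ in the corresponding complex lines. For $A$ entire on $\mathbb C^d$, put
$$\Phi(A)=\max_i\ \inf_{H\text{ entire}}\ \sup_{\Gamma_i}|Af_0-H|.$$
This seminorm is continuous under locally uniform convergence. It is positive unless $A$ vanishes on all the segments.

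**Step 2: $\lambda_N\ge e^{-CN}$.** Let $G\in\Xi_1$ and $|v|=1$. Let $P$ have degree at most $N$, and suppose that $\gamma:=\|(v\cdot\tilde x)\psi_G-P\|\le1$.

Put $Z=1+\sum_se^{h_s}$, and multiply $(v\cdot\tilde x)\psi_G-P$ by the entire matrix $(1+e^{\theta\cdot\tilde x})Z^2dS(h)$. By (6), the product equals $H-Af_0$, where
$$A=(v\cdot\tilde x)Z^2,\qquad H=Af-(1+e^{\theta\cdot\tilde x})Z^2dS(h)P .$$
Both $A$ and $H$ are entire. Since $\|P\|\lesssim1$, (F3) bounds $H$ by $C^N$ on each fixed compact set.

The functions $A$ form a compact family. None vanishes on all the segments, because $Z>0$ on $\mathcal X$ and the segments do not lie in a hyperplane. Hence $\Phi(A)\ge c$.

On the other hand, $\|H-Af_0\|\lesssim\gamma$, and $H-Af_0$ is bounded by $C^N$ and $C^N$-Lipschitz on $\mathcal X$. Its supremum on $\mathcal X$ is therefore at most $C^N\gamma^{2/(d+2)}$. In each complex line, fix a domain with compact closure in $\Omega$ that contains the segment and $\Gamma_i$. The two-constants theorem [22] gives $\sup_{\Gamma_i}|H-Af_0|\le C^N\gamma^\omega$ for a fixed $\omega>0$. Thus $c\le C^N\gamma^\omega$, which proves the claim.

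**Step 3: identifiability.** If $p_G=p_{G'}$, then $(g-g')f_0=gf-g'f'$. Clearing denominators shows that $Af_0$ is entire for $A=ZZ'(e^{\theta\cdot\tilde x}-e^{\theta'\cdot\tilde x})$. By Step 1, $(\theta-\theta')\cdot\tilde x$ vanishes on all the segments, so $\theta=\theta'$. By compactness of $\Xi_1$, the quantity $\varepsilon:=|\theta-\theta'|$ tends to zero uniformly as $\delta\to0$.

**Step 4: conclusion.** Proposition 2(i) gives $|h'-h|\lesssim|p_{G'}-p_G|+\varepsilon$. So the remainder in (7) has norm $O(\delta+\varepsilon^2)$. By (7) and (F2), for every $N\ge2$,
$$\varepsilon\lambda_N\lesssim\delta+\varepsilon^2+e^{-cN\log N}.$$
Put $\xi=\max(\delta,\varepsilon^2)$ and $N=\lceil C\log(1/\xi)/\log\log(1/\xi)\rceil$. Step 2 yields
$$\varepsilon\le\xi\exp\{C\log(1/\xi)/\log\log(1/\xi)\}.$$
By Step 3, $\xi$ is small, so the right-hand side is less than $\xi^{1/2}$. This forces $\xi=\delta$. With Proposition 2(i), we obtain (4). Proposition 1 then gives the bound for the MLE, since powers of $\log n$ are absorbed by the exponential. ∎

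### A.3 Proof of Theorem 2

Near a suitable point of a kink of order $a$, we can choose affine coordinates $(t,y)$ and a box $U=[-1,1]\times U'\subset\mathcal X$ on which
$$f_0=F+t_+^aJ.\tag{8}$$
Here $F$ and $J$ are holomorphic near $U$, the coordinates of $J$ sum to zero, and some coordinate $J_s$ has no zero on $U$. For $d=1$, $U'$ is a single point.

The upper bound rests on the following inequality. It shows that a polynomial cannot easily cancel a one-sided polynomial of much lower degree.

**Lemma 3.** *If $T$ and $Q$ are univariate polynomials of degrees at most $M$ and $N$, with $1\le M\le N$, then*
$$\sup_{[0,1]}|T|\le2(N+1)(eN/M)^{2M}\,\|T\mathbf 1_{t>0}+Q\|_{L^2[-1,1]}.$$

*Proof.* Let $\gamma$ be the norm on the right. Then $|Q|\le(N+1)\gamma$ on $[-1,0]$, and $|Q+T|\le(N+1)\gamma$ on $[0,1]$.

On an interval of length one, V. A. Markov's inequality bounds the $j$-th derivative of a polynomial of degree $N$ by $2^jN^{2j}/(2j-1)!!$ times its supremum. Apply it at $0$ to $Q$ and to $Q+T$. The coefficient of $t^j$ in $T$ is then at most $2(N+1)\gamma(2N)^{2j}/(2j)!$ in absolute value. Finally,
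$$\sum_{j\le M}\frac{(2N)^{2j}}{(2j)!}\le(N/M)^{2M}\sum_{j\ge0}\frac{(2M)^{2j}}{(2j)!}\le(eN/M)^{2M}.\qquad∎$$

**Upper bound.** Write (1) as $p_G=(f_0+V)/D$, and put $\Delta=D'-D$. Then
$$DD'(p_G-p_{G'})=\Delta f_0+D'V-DV'.$$
Take the $s$-th coordinate, insert (8), and divide by $J_s$. We obtain
$$\|\Delta\,t_+^a+A\|_{L^2(U)}\lesssim\delta,\tag{9}$$
where $A$ ranges over a uniformly analytic family on $U$.

Let $L=\log(1/\delta)$. By (F2) and (F1), there are polynomials $P$ of degree at most $M\asymp L/\log L$ and $Q$ of degree at most $N\asymp L$ such that $|\Delta-P|\le\delta$ on $\mathcal X$ and $|A-Q|\le\delta$ on $U$. Thus $\|Pt_+^a+Q\|_{L^2(U)}\lesssim\delta$.

Apply Lemma 3 to $T=t^aP(\cdot,y)$, with degree bound $M+a$. Squaring and integrating over $y$ gives
$$\|t^aP\|_{L^2([0,1]\times U')}\le\delta\exp\{CM\log(N/M)\}.$$
The polynomials $t^aP$ and $P$ have the same coefficients. By (F3), the same bound therefore holds for $\|P\|$, with a larger $C$. Now $M\log(N/M)\asymp\Lambda(1/\delta)$ and $|g-g'|\le|\Delta|$. Proposition 2(i) gives (5), and Proposition 1 gives the bound for the MLE.

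For the last assertion of the theorem, let $g=\sigma(\ell)$, where $\sigma$ is the sigmoid and $\ell$ is an entire-type network. Then
$$g'-g=(\ell'-\ell)\int_0^1\sigma'\big(\ell+r(\ell'-\ell)\big)\,dr.$$
The integral and its reciprocal are uniformly analytic. Divide the identity $p_G-p_{G'}=(g'-g)f_0+gf-g'f'$ by this integral. This gives (9) with $\Delta=\ell'-\ell$, to which (F2) applies. The remaining argument is unchanged, and so is the proof of Proposition 1.

**Lower bound.** Choose $b$ and $0<w\le W$ such that $\varphi'$ has no zero on $[b-w,b+w]$. Let $z_i$ be $\varphi(wx_i+b)$, rescaled affinely to have range $[-1,1]$. Then $x\mapsto z(x)$ is an analytic bijection of $\mathcal X$ with analytic inverse. For some $r_1>0$, every affine function of $z$ whose coefficients have $\ell^1$ norm at most $2r_1$ belongs to $\mathcal N_\varphi$.

**Lemma 4.** *Let $\varphi$ be regular and let $f_0$ be any frozen expert. There is $c>0$ with the following property. Let $P$ be a scalar polynomial of degree at most $c\log n/\log\log n$ with $|P|\le1$ on $\mathcal X$. Let $Q$ be a vector polynomial of degree at most $c\log n$. If*
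$$\|Pf_0-Q\circ z\|\le\gamma,\qquad n^{-1/20}\le\gamma\le c\|P\|,$$
*then $\mathcal R_n(\Xi_\infty)\gtrsim n^{-1/2}\|P\|/\gamma$.*

*Proof.* Start from the model with one adapter and $\beta=0$, $\tau=0$, $h=0$. Its probability vector is
$$p_0=\frac{f_0+u}2=u+\frac12\sum_{s<K}(f_{0s}-f_{0K})(e_s-u),$$
where the $e_s$ are coordinate vectors. We first build a finite family of adapters with signed weights. Denote its contributions to the denominator and numerator of (1) by $D_*$ and $V_*$.

Apply Lemma 1 with $\phi=\exp$, biases $0$, $W_0=B$ and $\zeta=n^{-1/20}$. For small $c$, it gives a sum $D_*=\sum_i\alpha_ie^{\beta_i\cdot x}$ within $\zeta$ of $P$, with $\sum_i|\alpha_i|\lesssim n^{1/10}$. Give these terms zero logits. They contribute $D_*u$ to $V_*$.

Next, for $s<K$,
$$S(te_s)-S(0)=\rho(t)(e_s-u),\qquad \rho(t)=\frac{e^t-1}{e^t+K-1}.$$
Appendix B.3 shows that $\sup_{|b|\le r_1}|\rho^{(j)}(b)|/j!\ge c_1^j$ for some $c_1>0$. Apply Lemma 1 to $\rho$ in the variable $z$, with $W_0=r_1$, and write constants as multiples of $\rho(r_1)$. For small $c$, this approximates $\frac12(Q_s-Q_K)\circ z$ within $\zeta$ by a sum $\sum_i\alpha_i'\rho(t_i)$, where $t_i\in\mathcal N_\varphi$ and $\sum_i|\alpha_i'|\lesssim n^{1/10}$.

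For each term, add two adapters with $\beta=0$: one with logits $t_ie_s$ and weight $\alpha_i'$, and one with zero logits and weight $-\alpha_i'$. They leave $D_*$ unchanged. After doing this for every $s<K$, we have
$$\|V_*-D_*p_0\|\lesssim\gamma .$$

Let $\varepsilon=n^{-1/2}/\gamma\le n^{-9/20}$. Form $G_+$ by adding the positively weighted adapters to the initial model, with $e^\tau$ equal to $\varepsilon$ times their weights. Form $G_-$ in the same way from the absolute values of the negative weights. The added mass is $O(n^{-7/20})$, so $G_\pm\in\Xi_\infty$. Expanding (1) gives
$$p_{G_+}-p_{G_-}=\tfrac\varepsilon2(V_*-D_*p_0)+O(n^{-7/10}),\qquad |g_+-g_-|\asymp\varepsilon|D_*|.$$
The first difference has norm $O(n^{-1/2})$, and $\|D_*\|\gtrsim\|P\|$. Proposition 2(ii) completes the proof. ∎

Let the affine functions $t_1,\dots,t_q$ define the hyperplanes of $f_0$, scaled so that $|t_i|\le1$ on $\mathcal X$. For a small constant $c'$, take
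$$j=\lfloor c'\log n/\log\log n\rfloor,\qquad P=(t_1\cdots t_q)^{j+1}.$$
Then $\|P\|\ge e^{-Cj}$.

On each cell, all derivatives of $Pf_0$ up to order $j$ vanish on the hyperplanes. Hence $(Pf_0)\circ z^{-1}$ is $C^j$. Cauchy's estimates on the cells bound its pure derivatives of order $j$ by $C^jj!$.

Apply (F4) with $N=\lfloor c\log n/d\rfloor$. It gives a polynomial $Q$ for which Lemma 4 applies with
$$\gamma=(Cj/N)^j=\exp\{-(1+o(1))\,j\log\log\log n\}.$$
Indeed, $\gamma=n^{-o(1)}$ and $\gamma=o(\|P\|)$. We conclude that $\mathcal R_n(\Xi_\infty)\ge n^{-1/2}e^{c\Lambda(n)}$. ∎

### A.4 Proof of Theorem 3

**Lower bound.** On almost every axis-parallel line, $f_0$ has $a$ weak derivatives. The last of them is bounded and piecewise Lipschitz with a bounded number of jumps, uniformly over these lines. Its $L^2$ modulus of continuity is therefore $O(t^{1/2})$. By (F4), $E_N(f_0)\lesssim N^{-a-1/2}$. Lemma 2 gives the lower bound.

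**Upper bound, Step 1: $\lambda_N\gtrsim N^{-a-1/2}$.** The Legendre polynomials $\mathsf P_j$ satisfy
$$\int_0^1t^a\mathsf P_j(t)\,dt=\frac{\sqrt\pi\,a!}{2^{a+1}\,\Gamma\big(1+\frac{a-j}2\big)\,\Gamma\big(\frac{a+j+3}2\big)}.$$
For $j-a$ odd, the absolute value is of order $j^{-a-3/2}$. Parseval's identity gives $E_N(t_+^a)\gtrsim N^{-a-1/2}$ on $[-1,1]$.

Take a box as in (8) at a kink of order $a$, and let $|v|=1$. On this box,
$$(v\cdot\tilde x)\psi_G=F_v+t_+^aJ_v,\qquad J_v=-(v\cdot\tilde x)\,g(1-g)L_GJ,$$
where $F_v$ and $J_v$ are uniformly analytic. The maps $L_G$ are uniformly injective on vectors with zero sum. Hence $|J_v(0,y)|\gtrsim|v\cdot\tilde x(0,y)|$.

For fixed $y$, the function above differs from $J_v(0,y)t_+^a$ by a function whose $a$-th derivative in $t$ is uniformly Lipschitz. By (F4), its $L^2$ distance from the polynomials of degree $N$ in $t$ is at least
$$c\,|v\cdot\tilde x(0,y)|\,N^{-a-1/2}-CN^{-a-1}.$$
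Integrate over $y$, in two boxes on distinct hyperplanes. A nonzero affine function cannot vanish on open pieces of both hyperplanes. Compactness of the unit sphere proves the claim for large $N$.

**Step 2: the estimator.** Let $\bar G=(\bar\theta,\bar h)$ be the MLE over $\Xi_1$ from the first half of the sample. By (5) and Proposition 1, with probability $1-O(1/n)$,
$$|\bar\theta-\theta|+\|\bar h-h\|\le n^{-1/2+o(1)}.$$
By (F1) and (F3), with degree $C\log n$, this implies $|\bar\theta-\theta|+\sup_{\mathcal X}|\bar h-h|\le n^{-1/3}$. Condition on such a first half.

On the second half, form the bounded vectors
$$T_i=\bar h(X_i)+L_{\bar G}(X_i)\big(e_{Y_i}-p_{\bar G}(X_i)\big).$$
Take $N=\lceil CN_n\rceil$. By (F1) or (F2), $h$ is uniformly within $1/n$ of a polynomial $P_*$ of degree $N$. With $v_*=\theta-\bar\theta$, formula (7) gives
$$\mathbb E[T_i\mid X_i=x]=P_*(x)+(v_*\cdot\tilde x)\psi_{\bar G}(x)+O(n^{-2/3}).\tag{10}$$
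Regress the $T_i$ by least squares on the linear space
$$\mathcal V=\{P+(v\cdot\tilde x)\psi_{\bar G}:\ \deg P\le N,\ v\in\mathbb R^{d+1}\}.$$
Let $\hat v$ be the fitted value of $v$. Define $\hat\theta$ as the projection of $\bar\theta+\hat v$ onto the convex set of admissible gating parameters.

**Step 3: the risk.** If $F=P+(v\cdot\tilde x)\psi_{\bar G}\in\mathcal V$, then $|v|\le\|F\|/\lambda_N$. By (F3), $\sup_{\mathcal X}|F|\lesssim N^d\|F\|/\lambda_N$. Both $N^d/\lambda_N$ and $\dim\mathcal V$ are bounded by powers of $\log n$.

Apply Chebyshev's inequality to the entries of the empirical Gram matrix of an $L^2(P_X)$-orthonormal basis of $\mathcal V$. Outside an event of probability $(\log n)^C/n$, the empirical norm satisfies
$$\|F\|_n\gtrsim\|F\|\ge\lambda_N|v|\qquad\text{for all }F\in\mathcal V.\tag{11}$$

Condition on covariates satisfying (11). Let $\mathcal V_0$ be the empirical orthogonal complement of the polynomials in $\mathcal V$. It has dimension $d+1$. Project the residuals $T_i-P_*(X_i)-(v_*\cdot\tilde X_i)\psi_{\bar G}(X_i)$ onto $\mathcal V_0$. The result is an element of $\mathcal V$ whose $v$-coordinate is $\hat v-v_*$.

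By (10), these residuals are independent and bounded, with means $O(n^{-2/3})$. The projection thus has expected squared empirical norm $O(1/n)$. By (11), the conditional expectation of $|\hat v-v_*|$ is $O(n^{-1/2}/\lambda_N)$. The exceptional events contribute at most $(\log n)^C/n$ to the risk of $\hat\theta$. Step 1 completes the proof. ∎

### A.5 Proof of Theorem 4

**Part (i).** The first claim follows from Lemma 2 and (F1). For the second, use Lemma 4 with $P=1$. Since $f_0\circ z^{-1}$ is analytic, (F1) allows $\gamma=n^{-c'}$ for a small $c'>0$.

For the remaining parts, define
$$H_s=\log(1-\varepsilon+\varepsilon Kf_{0s})-\log(1-\varepsilon+\varepsilon Kf_{0K}),\qquad s<K,$$
so that $S(H)=f_\varepsilon$. By (3) and Proposition 2(ii), the risk is at least $c\varepsilon$ whenever $\varepsilon$ is small and each $H_s$ is within $O(n^{-1/2})$ of an admissible network.

**Part (ii).** For small $\varepsilon$, the function $H_s$ is holomorphic and $O(\varepsilon)$ on the tube. Put $\kappa=\pi/(4r)$, $N=\lceil C\log n\rceil$ and
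$$\chi(z)=\prod_{i=1}^d\big(1-\tanh^{2N}(\kappa z_i)\big).$$
For large $C$, we have $|1-\chi|\le1/n$ on $\mathcal X$. On the tube, $|\tanh(\kappa z_i)|\le1$. Each factor of $\chi$ therefore has modulus at most
$$\min\{2,\,N|\mathrm{sech}^2(\kappa z_i)|\}\le\min\{2,\,4Ne^{-2\kappa|\mathrm{Re}\,z_i|}\}.$$

Let $F=\chi H_s$ and $E=\varepsilon(\log N)^{d+1}$. Then $\int(1+|x|)|F(x+iy)|\,dx\lesssim E$ throughout the tube. Shifting contours gives
$$|\hat F(\xi)|+|\nabla\hat F(\xi)|\lesssim Ee^{-r|\xi|}.$$
Fourier inversion in polar coordinates reads
$$F(x)=\int_{\mathbb S^{d-1}}F_\omega(\omega\cdot x)\,d\omega,\qquad F_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\nu|^{d-1}\hat F(\nu\omega)e^{i\nu t}\,d\nu .$$

Put $w=W/\sqrt d$. The kernel $q(t)=w\,\mathrm{sech}^2(wt)$ has Fourier transform $\hat q(\nu)=(\pi\nu/w)/\sinh(\pi\nu/(2w))$. Define a real function $\mu_\omega$ by $\hat\mu_\omega=\widehat{F_\omega'}/\hat q$. Since $r>\pi/(2w)$, both $\hat\mu_\omega$ and its derivative have $L^2$ norm $O(E)$. Hence $\|\mu_\omega\|_{L^1}\lesssim E$.

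Integrating the identity $F_\omega'=\mu_\omega*q$ gives
$$F(x)=F(0)+\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}\mu_\omega(b)\big[\tanh(w\,\omega\cdot x-wb)-\tanh(-wb)\big]\,db\,d\omega .$$
Here $\|w\omega\|_1\le W$, and the total cost is $O(E)$. Thus $F\in\mathcal N_{\tanh}$ for $\varepsilon=c(\log\log n)^{-d-1}$. Finally, $|F-H_s|\lesssim1/n$ on $\mathcal X$.

**Part (iii).** Multiply $H_s$ by a fixed smooth cutoff that equals one on $\mathcal X$ and is supported near it. The resulting function $F$ satisfies $\int(1+|\xi|^2)|\hat F(\xi)|\,d\xi\lesssim\varepsilon$.

For $t\in[-1,1]$ and smooth $q$,
$$q(t)=q(-1)+q'(-1)(t+1)_++\int_{-1}^1q''(b)(t-b)_+\,db .$$
Taking $t=\xi\cdot x/\|\xi\|_1$ shows that each function $\cos(\xi\cdot x+b)$ has ReLU cost $O(1+|\xi|^2)$. By Fourier inversion, $H_s\in\mathcal N_{\mathrm{ReLU}}$ for a fixed small $\varepsilon$.

**Part (iv).** Let $0<s\le1/2$ and $\varepsilon=\tanh(s/2)$, and write $t=\eta\cdot x$. Direct calculation gives
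$$H(x)=\log\frac{1+e^{t+s}}{e^t+e^s}=\frac12\int_{-s}^s\tanh\Big(\frac{t+b}2\Big)\,db .$$
Replace the integral by its $m$-point Gauss–Legendre rule. The result is a tanh network of width $m$ and cost at most $2s$.

The integrand has modulus at most one for complex $|b|\le1$. On $[-s,s]$ it is therefore within $2s^{2m}$ of its Taylor polynomial of degree $2m-1$. The rule integrates that polynomial exactly and has positive weights, so its error is at most $4s^{2m+1}$. Take $s=s_0n^{-1/(4m+2)}$, with $s_0\le1/2$ small in terms of $R$ and $B$. The error is then at most $4n^{-1/2}$. ∎

## Appendix B. Proof of Auxiliary Results

### B.1 Proofs of Propositions 1 and 2

By (F1), the pairs $(g,f)$ are uniformly within $\epsilon$ of a bounded set in a linear space of dimension $O(\log^d(1/\epsilon))$. The model therefore has sup-norm entropy $O(\log^{d+1}(1/\epsilon))$.

All class probabilities are bounded below. So the same bound holds for the Hellinger bracketing entropy, and the Hellinger distance $d_H$ between joint laws is equivalent to $\|p_G-p_{G'}\|$.

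We use [18, Theorem 7.4]. Suppose that $\Psi$ bounds the bracketing entropy integral, that $\Psi(\delta)/\delta^2$ is nonincreasing, and that $\sqrt n\,\delta^2\ge C\Psi(\delta)$. Then the MLE satisfies $\mathbb P(d_H>\delta)\le Ce^{-cn\delta^2}$. Taking $\Psi(\delta)=C\delta\log^{(d+1)/2}(e/\delta)$ proves Proposition 1.

Proposition 2(i) follows from $g'\ge c$ and the identity
$$g'(f'-f)=p_{G'}-p_G-(g'-g)(f-f_0).$$
For part (ii), the Kullback–Leibler divergence between the laws of the two samples is at most $Cn\|p_G-p_{G'}\|^2=O(1)$. The two-point bound [19, Theorem 2.2] gives $\mathcal R_n(\Xi)\ge\frac18e^{-\mathrm{KL}}\|g-g'\|$. ∎

### B.2 Proof of Lemma 1

The polarization identity is
$$x_{i_1}\cdots x_{i_j}=\frac{j^j}{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_{l=1}^j\epsilon_lx_{i_l}\Big)^j .$$
With (F3), it writes $P$ as a constant plus a combination of powers $(v\cdot x)^j$, where $\|v\|_1\le1$ and $1\le j\le N$. The coefficients have total absolute value at most $C^N$.

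Let $\gamma_{jl}$ be the coefficient of degree $j$ in the $l$-th Lagrange polynomial for the nodes $l/N$, $|l|\le N$. Then
$$\sum_l|\gamma_{jl}|\le\sum_l\frac{4^NN^{2N}}{(N+l)!\,(N-l)!}\le(2e)^{2N}.$$
These weights extract the coefficient of degree $j$ exactly from polynomials of degree at most $2N$. Hence, for $|t|\le1$ and $0<r\le\min(1,r_0/2,W_0)$,
$$\sum_l\gamma_{jl}\big[\phi(b_j+rtl/N)-\phi(b_j)\big]=\frac{\phi^{(j)}(b_j)}{j!}\,r^jt^j+O(C^Nr^{2N}).$$

Put $t=v\cdot x$, divide by the coefficient of $t^j$, and sum over the powers in $P$. This gives a network with cost at most $C^N/(\mu r^N)$ and error at most $C^Nr^N/\mu$. Choose $r^N=\zeta\mu/C_1^N$ with $C_1$ large. ∎

### B.3 Verification of the examples

**Activations.** The functions tanh, sigmoid, SiLU and $\rho$ are meromorphic, with derivative bounded in a horizontal strip. Cauchy's estimates give $A_j\le C^j$.

For $b$ in a fixed compact interval, the poles nearest to $b$ form one conjugate pair of simple poles $t_0,\bar t_0$. If $\varrho$ is the residue at $t_0$, then uniformly in $b$,
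$$\frac{\phi^{(j)}(b)}{j!}=-2\,\mathrm{Re}\big[\varrho\,(t_0-b)^{-j-1}\big]+o\big(|t_0-b|^{-j-1}\big).$$
The argument of $t_0-b$ varies with $b$. For all large $j$, some $b$ in the interval therefore makes the bracket real. No derivative vanishes identically, so the supremum of $|\phi^{(j)}|/j!$ over the interval is at least $c^j$ for every $j\ge1$. Softplus is covered because its derivative is the sigmoid.

For GELU, $\varphi'$ is bounded on $\mathbb R$ and $\varphi''(t)=(2-t^2)e^{-t^2/2}/\sqrt{2\pi}$. Thus $|\varphi''(b+z)|\le Ce^{|z|^2}$ for real $b$. Cauchy's estimate with radius $\sqrt j$ gives $A_j\le C^jj^{-j/2}$.

**Two-layer tanh and sigmoid experts.** Take a line on which some logit is nonconstant. After merging terms, that logit is a constant plus $\sum_j\alpha_j\tanh(w_jt+b_j)$, with $\alpha_j\ne0$, $w_j>0$ and distinct pairs $(w_j,b_j)$.

A term with the largest $w_j$ has a pole at $(i\pi/2-b_j)/w_j$. Terms with the same slope have poles with different real parts, and terms with smaller slopes have poles farther from the real axis. This pole therefore does not cancel. Such lines form a nonempty open set, so finitely many of them satisfy Definition 2(b).

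**The tube condition.** Linear and regular activations are holomorphic with bounded derivative in a strip. By induction over layers, a feedforward network built from them is holomorphic with bounded gradient in a tube. In a thinner tube, its logits have imaginary parts at most $\pi/4$ in absolute value. There the modulus of the softmax denominator is at least $2^{-1/2}$ times the sum of the moduli of its terms. Hence $f_0$ is holomorphic and bounded. ∎
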